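# Failure of uniform exponential decay for a multidimensional wave equation with a saturating damping and small Hölder data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet wave equation in a cube of dimension $n\ge2$, with a saturating damping, monotone or not, that acts everywhere. In dimension one, a bound on the initial velocity and gradient is known to give a uniform exponential decay rate. We show that this fails for every $n\ge2$, even if the initial velocity and gradient are arbitrarily small in $C^s$, where $0\le s<(n-1)/4$. For large $t$, the supremum of the energy at time $t$ over such data is at least $\exp(-Ct^{2/(n+1)})$. For the classical saturation, $(n-1)/4$ cannot be replaced by a number larger than $(n-1)/2$. In the construction, the damping itself creates a slowly decaying wave through a four-wave resonance.

**Keywords:** wave equation, saturated feedback, lower bounds, four-wave mixing, Besicovitch sets.

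## 1. Introduction

This paper deals with the decay rate of waves in several space dimensions under a velocity feedback of limited amplitude. Such a feedback acts like a linear damping on small velocities and is weak on large ones. It is therefore natural to expect exponential decay when the initial state is uniformly small.

In dimension one, more is true. Using the $L^p$ estimates of Haraux (2009), Marx, Chitour and Prieur (2019) prove exponential decay, uniformly on each ball of $W^{1,\infty}_0\times L^\infty$, without assuming that the damping is monotone. This theory is developed in Chitour, Marx and Prieur (2020) and Chitour et al. (2024). The conclusion of Marx, Chitour and Prieur (2019) raises the multidimensional case as an open question.

Their $L^\infty$ estimate has no analogue when $n\ge2$, because waves can focus (Peral, 1980). This does not settle the question of energy decay, since a wave that passes through a focus escapes the damping only briefly. Indeed, Martinez and Vancostenoble (2000) obtain exponential decay of strong solutions in smooth planar domains under a weak monotone damping. In the negative direction, Chitour, Marx and Mazanti (2021) construct arbitrarily slow solutions for a string with a saturated boundary damping, with data in $L^p$, $p<\infty$.

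We answer the question in the negative on a cube, for every saturating damping in the sense of Definition 1 below. The answer remains negative for small data with any number $s<(n-1)/4$ of additional Hölder derivatives. To our knowledge, no obstruction to exponential decay was known for such data.

The mechanism is nonlinear. A random field of frequency $\lambda$ and initial size about $\lambda^{-(n-1)/4}$ focuses continuously on a spot of width about $\lambda^{-1/2}$, which moves at speed one. There it saturates the actuator, and its phases are arranged so that the resulting force drives a new wave travelling with the spot. This lasts for a time of order $\log\lambda$. The new wave then concentrates on a Besicovitch-type set, where a bounded force needs a time of order $(\log\lambda)^{(n+1)/2}$ to remove it.

Several ingredients are borrowed. The use of Besicovitch sets to concentrate waves goes back to Fefferman (1971), and Wolff's version for the wave equation is described in Tao (2001). Our family of lines is a variant of that of Keich (1999); see Fernández-Delgado and de la Salle (2026) for higher dimensions. These constructions gain only powers of $\log\lambda$, which cannot offset the factor $\lambda^{-s}$ imposed by Hölder regularity. Four-wave mixing in a saturable absorber is classical in optics (Abrams and Lind, 1978), and resonant phases are a standard tool of nonlinear geometric optics (Joly, Métivier and Rauch, 1995). Randomization is used to improve integrability, as in Burq and Tzvetkov (2008).

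Section 2 states the results and Section 3 proves them. Section 4 lists the questions left open. Appendices A and B construct the free waves used in the proof.

**Notation:** We write $x=(x_1,x')\in\mathbb R\times\mathbb R^{n-1}$, $e_1=(1,0)$, $\langle x\rangle=1+|x|$ and $|\nabla|=\sqrt{-\Delta}$. The imaginary unit is $\mathrm i$. For real $u$, we set $[u]=\min(1,|u|)$. Fourier transforms are normalized by $g(y)=\int e^{\mathrm iy\cdot\zeta}\hat g(\zeta)\,d\zeta$.

## 2. Main results

Let $n\ge2$ and $\Omega=(-\frac12,\frac12)^n$. We consider the system

$$
\begin{cases}
z_{tt}=\Delta z-\sigma(z_t)&\text{in }\mathbb R_+\times\Omega,\\
z=0&\text{on }\mathbb R_+\times\partial\Omega,\\
(z,z_t)(0)=(z_0,z_1).
\end{cases}\tag{1}
$$

**Definition 1 (Saturating damping).** A function $\sigma:\mathbb R\to\mathbb R$ is a *saturating damping* if

1. it is odd and globally Lipschitz, and $u\sigma(u)>0$ for $u\neq0$;
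2. it is $C^3$ near $0$, with $C_1:=\sigma'(0)>0$;
3. it has a limit $\sigma_\infty\in(0,\infty)$ at $+\infty$.

**Example 1.** The classical saturation $\mathrm{sat}(u)=u/\max(1,|u|)$ is a saturating damping. So are $\tanh u$, $\arctan u$ and the nonmonotone function $\mathrm{sat}(\frac u4+\frac1{30}\sin 10u)$.

Set $H_p=W_0^{1,p}(\Omega)\times L^p(\Omega)$, with $\|(z_0,z_1)\|_{H_2}^2=\|\nabla z_0\|_{L^2}^2+\|z_1\|_{L^2}^2$. Since $\sigma$ is Lipschitz, (1) is globally well posed in $H_2$. The $H_2$ norm is nonincreasing along trajectories.

Functions on $\Omega$ are always extended to $\mathbb R^n$ by odd reflection across the faces. For $s\ge0$, let $\mathcal H^s$ be the space of data in $H_2$ for which

$$\|(z_0,z_1)\|_{\mathcal H^s}:=\|\nabla z_0\|_{C^s(\mathbb R^n)}+\|z_1\|_{C^s(\mathbb R^n)}<\infty .$$

It embeds continuously in $H_\infty$.

**Theorem 1 (Slow decay from small data).** *Let $n\ge2$, let $\sigma$ be a saturating damping, and let $0\le s<(n-1)/4$. There is $C=C(n,s,\sigma)$ with the following property. For every $R>0$ and every sufficiently large $t_*$, there is an initial condition with $\|(z_0,z_1)\|_{\mathcal H^s}\le R$ such that the solution of (1) satisfies*

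$$\|(z,z_t)(t_*)\|_{H_2}\ge\exp\big(-C\,t_*^{2/(n+1)}\big).$$

*The functions $z_0,z_1$, which depend on $t_*$, are finite sums of Dirichlet eigenfunctions.*

In particular, for $p\in[2,\infty]$, no estimate $\|(z,z_t)(t)\|_{H_p}\le Ke^{-\beta t}$ with $\beta>0$ holds on a neighborhood of the origin in $\mathcal H^s$ or in $H_\infty$. Thus Theorem 2 of Marx, Chitour and Prieur (2019) does not extend to any dimension $n\geq2$, even locally. For $n\ge6$, smallness in $C^2\times C^1$ is not enough either.

The next statement is a simple consequence of linear theory. It shows that the range of $s$ in Theorem 1 is optimal up to a factor of at most two.

**Theorem 2 (Local exponential stability).** *Let $\sigma$ be a saturating damping that is linear near $0$, and let $s>(n-1)/2$. There are $R,K,\beta>0$ such that, if $\|(z_0,z_1)\|_{\mathcal H^s}\le R$, then*

$$\|(z,z_t)(t)\|_{H_2}\le Ke^{-\beta t}\|(z_0,z_1)\|_{H_2},\qquad\forall t\ge0.$$

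## 3. Proof of the main results

### 3.1 Proof of Theorem 1

We first fix the scales and state the tools.

**Scales.** Let $L\ge C_1$ be the Lipschitz constant of $\sigma$. Three constants will be chosen:

- a large integer $k_0\ge n+6$, depending on $n$;
- a small $\eta\in(0,1/(40k_0)]$, depending on $n$ and $s$;
- a small $\varepsilon\in(0,1)$, depending on $n$ and $\sigma$.

For $\lambda\to\infty$, set

$$\mu=\lambda^\eta,\qquad m=\lfloor\log_2\mu\rfloor,\qquad T=L^{-1}\log\mu,\qquad T^*=(1+\varepsilon m^{(n-1)/2})T,$$

$$\ell=\mu^{k_0}/\lambda,\quad h=\mu\ell,\quad\Lambda=\lambda h,\quad\delta=\mu\lambda^{-1/2},\quad\rho=\mu^2\delta,\quad V=\ell(2^m\delta)^{n-1}.$$

Note that $\mu h\le\Lambda h\le\rho$. All estimates are for large $\lambda$, and constants $C$ do not depend on $\lambda$. The letter $\kappa$ denotes exponents that may change from line to line but **depend only on $n$, and not on $k_0$**. Constants and powers of $\log\lambda$ can be absorbed in $\mu^\kappa$.

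**Coordinates.** For $X=(t,x)$, put $Y=(t,x')\in\mathbb R^n$ and $q=x_1-t$, so that $dX=dY\,dq$. For $j\in\mathbb Z^n$, define

$$Y_j=hj=(t_j,x_j'),\qquad Q_j=Y_j+[0,h)^n,$$

and let $X_j$ be the point with $Y=Y_j$ and $q=0$. We use the indices

$$\mathcal J=\{j:\ 1\le t_j\le T-h,\ |x_j'|\le\rho\},\qquad\#\mathcal J\le CT\rho^{n-1}h^{-n}.$$

**Reflections.** Let $\Gamma$ be the group generated by the reflections in the faces of $\Omega$, and set $F^\sharp(x)=\sum_{\gamma\in\Gamma}(\det\gamma)F(\gamma x)$. If $F$ is supported in $|x|\le3T$, only $O(T^n)$ terms are nonzero on $\Omega$, so

$$\|F^\sharp\|_{L^2(\Omega)}\le CT^{n/2}\|F\|_{L^2(\mathbb R^n)}.\tag2$$

The points $\gamma^{-1}(te_1)$, $\gamma\in\Gamma$, are at mutual distance at least $d(t):=\operatorname{dist}(t,\frac12+\mathbb Z)$.

**A test wave.** Fix a Schwartz function $G\ge0$ on $\mathbb R$ with $\hat G$ compactly supported, $\int G=1$ and $(\int_{-1/2}^{1/2}G)^{n-1}\ge\frac34$. The following result, proved in Appendix A, provides a free wave whose $L^1$ norm drops after time $T$.

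**Proposition 1.** *There are a real solution $\phi$ of $\phi_{tt}=\Delta\phi$ on $\mathbb R^{1+n}$, Schwartz in $x$, and a complex step function $\Psi_h(Y)=\sum_{j\in\mathcal J}\Psi_j1_{Q_j}(Y)$ such that:*

*(a) $|\Psi_j|\le C2^{m(n-1)}$, $\ \ell\int|\Psi_h(t,x')|dx'\le2V$ for all $t$, and $\mathcal M:=\ell\int|\Psi_h|dY\ge TV/5$;*

*(b) $\int_0^T\|\phi_t-G(q/\ell)\operatorname{Re}(e^{\mathrm i\lambda q}\Psi_h)\|_{L^1(\mathbb R^n)}dt=o(TV)$;*

*(c) $\int_T^{T^*}\|\phi_t\|_{L^1(\mathbb R^n)}dt\le C_n\varepsilon TV$, with $C_n$ independent of $\varepsilon$;*

*(d) for $0\le t\le T^*$, one has $\|\nabla_{t,x}\phi(t)\|_{L^1(\mathbb R^n)}\le CV$ and*
$$\sum_{k\in\mathbb Z^n}\|\nabla_{t,x}\phi(t)\|_{L^2(\Omega+k)}\le CV\lambda^{(n+1)/4}.$$

**Resonant packets.** For $b\in\mathbb R^{n-1}$, let $\xi(b)=(\frac{|b|^2-1}2,b)$, so that $|\xi(b)|=\frac{|b|^2+1}2$. Fix a unit vector $e\in\mathbb R^{n-1}$. For $b$ in the ball $B=\{|b-3e|\le1\}$, set

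$$\xi^1=\xi(b+e),\qquad\xi^2=\xi(b-e),\qquad\xi^3=2\xi(b),\qquad\theta^i_b(X)=x\cdot\xi^i-t|\xi^i|.$$

The parallelogram identity gives the resonance

$$\theta_b^1+\theta_b^2-\theta_b^3=q.\tag3$$

The map $b\mapsto\xi(b)/|\xi(b)|$ is the inverse stereographic projection. Hence the three directions $\omega^i=\xi^i/|\xi^i|$ are uniformly separated and satisfy $0\le\omega^i_1\le12/13$. If $b$ is uniformly distributed in $B$, each $\omega^i$ has a bounded density on the sphere.

Fix a real Schwartz function $\chi$ on $\mathbb R^n$ with $\hat\chi$ compactly supported and $\|\chi-1_{[0,1)^n}\|_{L^1}\le\varepsilon$. Put $w(t)=1+|t|/(\Lambda h)$. The next result is proved in Appendix B.

**Proposition 2.** *For $b\in B$ and $i=1,2,3$, there is a wave $W_b^i(t)=e^{-\mathrm it|\nabla|}W^i_b(0)$ whose spatial Fourier transform is smooth and supported in $|\xi|\asymp\lambda$, and which satisfies $\|W^i_b(t)\|_{L^2}\le Ch^{n/2}$. For every $N$, uniformly in $b$,*

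$$|W^i_b-e^{\mathrm i\lambda\theta_b^i}\chi(Y/h)|\le C_N\frac{|q|}h\langle Y/h\rangle^{-N}\qquad\text{if }|q|\le h,\tag4$$

$$|W_b^i|\le C_N\,w^{-\frac{n-1}2}\Big\langle\frac{|x|-|t|}h\Big\rangle^{-N}\Big\langle\frac{x-t\omega^i}{hw}\Big\rangle^{-N}\qquad\text{everywhere}.\tag5$$

**Two probabilistic inequalities.** For independent centered variables $Z_j$ and $p\ge2$, the inequality of Rosenthal (1970) reads

$$\mathbb E\Big|\sum Z_j\Big|^p\le C_p\Big(\sum\mathbb E|Z_j|^2\Big)^{p/2}+C_p\sum\mathbb E|Z_j|^p.$$

Next, let $Z$ and $Z^{(j)}$ be square integrable functions of independent variables, where $Z^{(j)}$ does not depend on the $j$-th variable. The Efron–Stein inequality reads

$$\mathbb E\|Z-\mathbb EZ\|^2\le\sum_j\mathbb E\|Z-Z^{(j)}\|^2 .$$

See Boucheron, Lugosi and Massart (2013, Theorem 3.1). It extends to values in a separable Hilbert space by summing over coordinates.

We can now prove Theorem 1.

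**Proof.**

**First step: random initial conditions.** For $j\in\mathcal J$, choose $b_j\in B$ and $\varphi_j^1,\varphi_j^2\in\mathbb R/2\pi\mathbb Z$, all independent and uniformly distributed. Set

$$\varphi_j^3=\varphi_j^1+\varphi_j^2-\arg\Psi_j,$$

with $\arg0=0$. Any two of these three phases are independent and uniform. Define

$$U_j(X)=\sum_{i=1}^3e^{\mathrm i\varphi_j^i}W^i_{b_j}(X-X_j),\qquad U=\sum_{j\in\mathcal J}U_j,$$

$$A(t)=\mu^{n+3}e^{-C_1t/2},\qquad r=A\operatorname{Re}\big(\mathrm i|\nabla|^{-1}U\big)^\sharp .$$

On $[0,T]$ we have $A\ge\mu^{n+5/2}$. Let $z$ be the solution of (1) with $(z_0,z_1)=(r,r_t)(0)$. By Poisson summation, these data are finite sums of Dirichlet eigenfunctions with frequencies $\asymp\lambda$.

Define $\tilde U_j$ and $\tilde U$ in the same way, after multiplying each $W_b^i$ by the indicator function of

$$S_b^i=\big\{X:\ \big||x|-|t|\big|\le\mu h,\ \ |x-t\omega^i|\le\mu hw(t)\big\}.$$

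For $0\le t\le T$, the function $\tilde U$ is supported in $|x|\le3T$. By (5), $|U-\tilde U|\le C_N\lambda^{-N}\langle x\rangle^{-N}$ for all $N$. We write

$$v_j=A\operatorname{Re}\tilde U_j,\qquad v=\sum_jv_j .$$

**Second step: the field is small away from the moving spot.** Every point of $S_b^i$ satisfies

$$x=t\vartheta+O(\mu h)\quad\text{for some unit vector }\vartheta\text{ with }|\vartheta_1|\le0.95.\tag6$$

Indeed, take $\vartheta=\omega^i$ if $|t|\le C\mu h$, with $C$ large. Otherwise take $\vartheta=\operatorname{sgn}(t)x/|x|$, and note that $|x/t-\omega^i|\le1/C+\mu/\Lambda$.

Put $D(X)=|x-te_1|+\max(1-t,0)$. From (6), $|x_j'|\le\rho$ and $t_j\ge1$, we get

$$\rho+D(X)\asymp\rho+|t-t_j|\qquad\text{whenever }X-X_j\in S_b^i.\tag7$$

Since $\Lambda h\le\rho$, (5) then gives

$$|\tilde U_j(X)|\le C\big(\rho/(\rho+D(X))\big)^{(n-1)/2}.\tag8$$

Fix $X$, and call $j$ *active* if $X-X_j\in S_b^i$ for some $i$ and $b$. Let $j,k$ be active with $x_j'=x_k'$. Suppose that $\tau=t-t_j$ and $\tau'=t-t_k$ have the same sign and that $|\tau|\ge|\tau'|$. By (6),

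$$\tau\vartheta-\tau'\vartheta'=(\tau-\tau')e_1+O(\mu h).$$

Taking the scalar product with $\vartheta$ gives $|\tau-\tau'|\le0.95|\tau-\tau'|+C\mu h$. Therefore there are at most $C\mu(\rho/h)^{n-1}$ active indices.

Since $\omega^i$ has a bounded density, $\mathbb P(X\in S^i_b)\le C(\mu hw/|t|)^{n-1}$. With (5), this yields

$$\mathbb E|\tilde U_j(X)|^2\le C(\mu h/|t-t_j|)^{n-1}.$$

If $D(X)\ge C\rho$, it follows from (7) that $\sum_j\mathbb E|\tilde U_j(X)|^2\le C\mu^n(\rho/D(X))^{n-1}$. By (8) and Rosenthal's inequality, for all $p\ge2$ and $\mathcal J'\subset\mathcal J$,

$$\Big\|\sum_{j\in\mathcal J'}\tilde U_j(X)\Big\|_{L^p(\mathbb P)}\le C_p\,\mu^{n/2}\Big(\frac\rho{D(X)}\Big)^{\frac{n-1}2}\qquad\text{if }D(X)\ge C\rho.\tag9$$

Consequently, for all $X$ with $0\le t\le T$,

$$\Big\|\Big[\sum_{j\in\mathcal J'}v_j(X)\Big]\Big\|_{L^p(\mathbb P)}\le\mu^\kappa\Big(\frac\rho{\rho+D(X)}\Big)^{\frac{n-1}2}.\tag{10}$$

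At $t=0$ we have $D\ge1$. Bernstein's inequalities for trigonometric polynomials and (9) give

$$\mathbb E\|(z_0,z_1)\|_{\mathcal H^s}\le CA(0)\lambda^{s+n/p}\,\mathbb E\|U^\sharp(0)\|_{L^p(\Omega)}\le\mu^\kappa\lambda^{s+\frac np-\frac{n-1}4}.$$

Since $s<(n-1)/4$, we can take $p$ large and $\eta$ small so that

$$\mathbb E\|(z_0,z_1)\|_{\mathcal H^s}\to0.\tag{11}$$

**Third step: the solution follows the field up to time $T$.** We claim that

$$\sup_{0\le t\le T}\mathbb E\|z_t-v^\sharp\|_{L^2(\Omega)}^2\le C\mu^4h\rho^{n-1}.\tag{12}$$

Let $f(u)=C_1u-\sigma(u)$. This function is odd, and $|f'(u)|\le C[u]^2$ almost everywhere because $\sigma''(0)=0$. Hence

$$|f(u+u')-f(u)|\le C|u'|\big([u]^2+[u']^2\big).\tag{13}$$

Direct differentiation gives

$$r_t=A\operatorname{Re}U^\sharp-\tfrac{C_1}2r,\qquad r_{tt}-\Delta r=-C_1A\operatorname{Re}U^\sharp+\tfrac{C_1^2}4r.$$

So $y=z-r$ has zero initial data and satisfies

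$$
\begin{aligned}
y_{tt}-\Delta y&=f(v^\sharp)+\sigma(v^\sharp)-\sigma(z_t)+O(|r|+\lambda^{-N}),\\
z_t-v^\sharp&=y_t+O(|r|+\lambda^{-N}).
\end{aligned}\tag{14}
$$

By (2) and independence,

$$\mathbb E\|r(t)\|_{L^2(\Omega)}^2\le\mu^\kappa\lambda^{-2}h^n\,\#\mathcal J\le\mu^\kappa\rho^{n+1}.$$

For a source $F$ on $\Omega$, let $\mathcal DF(t)\in H_2$ be the state at time $t\le T$ of the undamped Dirichlet wave with source $F$ and zero data. Then $\|\mathcal DF(t)\|_{H_2}\le\int_0^T\|F\|_{L^2(\Omega)}$. We estimate $\mathcal Df(v^\sharp)$ in $L^2(\mathbb P;H_2)$, using the decomposition

$$f(v^\sharp)=\big(f(v^\sharp)-f(v)^\sharp\big)+\big(\mathbb Ef(v)\big)^\sharp+\big(f(v)-\mathbb Ef(v)\big)^\sharp .$$

*Interaction of the reflected copies.* For real $u_1,\dots,u_k$,

$$\Big|f\Big(\sum u_i\Big)-\sum f(u_i)\Big|\le Ck^2\sum_{i\ne i'}[u_i]^2[u_{i'}].$$

If two of the $|u_i|$ exceed $1$, this holds because the linear part of $f$ cancels and $\sigma$ is bounded. Otherwise, apply (13) around the largest term, and use $|f(u)|\le C|u|^3$ for the others.

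Apply this to the $O(T^n)$ numbers $u_\gamma=(\det\gamma)v(t,\gamma x)$, and put $g_\gamma=\rho/(\rho+|x-\gamma^{-1}(te_1)|)$. For $\gamma\ne\gamma'$ we have $\min(g_\gamma,g_{\gamma'})\le2\rho/d(t)$. By (10) with $p=6$, and since $n\ge2$,

$$\big\|[u_\gamma]^2[u_{\gamma'}]\big\|_{L^2(\mathbb P)}\le\mu^\kappa g_\gamma^{n-1}g_{\gamma'}^{(n-1)/2}\le\mu^\kappa\max(g_\gamma,g_{\gamma'})^{n/2}\big(2\rho/d(t)\big)^{1/2}.$$

Moreover, $\int_\Omega g_\gamma^n\,dx\le C\rho^n\log\lambda$ and $\int_0^Td(t)^{-1/2}dt\le CT$. The first term therefore contributes at most $\mu^\kappa\rho^{(n+1)/2}$.

*The mean.* The function $\mathbb Ef(v)=-\mathbb E\sigma(v)$ is bounded. Since the three directions are separated, $S_b^1\cap S_b^2\cap S_b^3\subset\{|X|\le C\mu h\}$.

Suppose that $|X-X_j|>C\mu h$ for all $j$, and condition on all the $b_j$. Each $v_j(X)$ then involves at most two of its three phases, so its law is symmetric. By independence, the law of $v(X)$ is symmetric, and $\mathbb Ef(v(X))=0$.

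Thus $\mathbb Ef(v)$ is supported in $\{|q|\le C\mu h,\ |x'|\le C\rho\}$. By (2), the second term contributes at most $CT^{1+n/2}(\mu h\rho^{n-1})^{1/2}$.

*The fluctuation.* We apply the Efron–Stein inequality to $Z=\mathcal D(f(v)^\sharp)$ and $Z^{(j)}=\mathcal D(f(v-v_j)^\sharp)$. The fields $v_j$ and $v-v_j$ are independent. Hence (13), (7), (8) and (10) give, at each $X$,

$$\|f(v)-f(v-v_j)\|_{L^2(\mathbb P)}\le\mu^\kappa\frac\rho{\rho+|t-t_j|}\|v_j\|_{L^2(\mathbb P)}.$$

Since $\|v_j(t)\|_{L^2(\mathbb R^n)}\le\mu^\kappa h^{n/2}$, integration in time and (2) yield

$$\|Z-Z^{(j)}\|_{L^2(\mathbb P;H_2)}\le\mu^\kappa\rho h^{n/2}.$$

Summing the squares over $\mathcal J$, we find that the third term contributes at most $\mu^\kappa\rho^{(n+1)/2}$.

None of these exponents $\kappa$ depends on $k_0$. Since $h/\rho^2=\mu^{k_0-5}$, we can fix $k_0$ so that $\mu^\kappa\rho\le h^{1/2}$ for all of them. By (14), the function $\mathcal E(t)=\|(y,y_t)(t)\|_{L^2(\mathbb P;H_2)}$ then satisfies

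$$\mathcal E(t)\le CT^{1+n/2}(\mu h\rho^{n-1})^{1/2}+L\int_0^t\mathcal E .$$

Gronwall's lemma and $e^{LT}=\mu$ prove (12).

**Fourth step: the damping drives the test wave.** Let

$$I=\int_0^T\!\!\int_{\mathbb R^n}\sigma(z_t)\phi_t\,dx\,dt.$$

Introduce the probability measure $d\nu=\mathcal M^{-1}G(q/\ell)|\Psi_h(Y)|\,dY\,dq$ and the phase $\Theta=\lambda q+\arg\Psi_h(Y)$. By Proposition 1(b), uniformly in the random parameters,

$$I=\mathcal M\int\sigma(z_t)\cos\Theta\,d\nu+o(TV).\tag{15}$$

We now work with the product probability $\nu\otimes\mathbb P$. Let $j$ be the index with $Y\in Q_j$, and set

$$\alpha^i=\varphi_j^i+\lambda\theta^i_{b_j}(X-X_j),\qquad P=\cos\alpha^1+\cos\alpha^2+\cos\alpha^3.$$

By (3), $\alpha^1+\alpha^2-\alpha^3=\Theta$. Given $X$ and $b_j$, the angles $\alpha^1,\alpha^2$ are independent and uniform. The angle $\Theta$ is also uniform, because $\hat G(k\lambda\ell)=0$ for all integers $k\ne0$. Hence $(\alpha^1,\alpha^2,\alpha^3)$ is uniform on the three-dimensional torus.

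We compare $z_t/A$ with $P$. The variable $q/\ell$ has density $G$, so $q/h\to0$ in probability and we may restrict to $|q|\le h$.

(i) The density of $\nu$ is at most $C/(T\ell\delta^{n-1})$. At each time, the region considered meets at most two copies of $\Omega$. By (12),

$$\mathbb E\int_{|q|\le h}\frac{|z_t-v^\sharp|^2}{A^2}\,d\nu\le C\frac{\mu^4h\rho^{n-1}}{\mu^{2n+5}\,\ell\delta^{n-1}}=C\mu^{-2}.$$

(ii) The law of $t$ has density at most $10/T$, so $d(t)\ge\lambda^{-1/4}$ with probability tending to one. In that case $D(t,\gamma x)\ge\lambda^{-1/4}/2$ for $\gamma\ne\mathrm{id}$, and (9) gives

$$\|(v^\sharp-v)/A\|_{L^2(\mathbb P)}\le CT^n\mu^{n/2}(\rho\lambda^{1/4})^{1/2}\to0.$$

(iii) By (4),

$$|v/A-P|\le3\sum_{k\in\mathbb Z^n}|\chi-1_{[0,1)^n}|(Y/h-k)+C|q|/h+o(1).$$

The sum has mean at most $\varepsilon$, because $Y$ is uniform in each cell.

Together with Markov's inequality, (i)–(iii) show that $|z_t/A-P|\le\sqrt\varepsilon$ outside an event of probability at most $6\sqrt\varepsilon+o(1)$. If in addition $|P|>2\sqrt\varepsilon$, then $\sigma(z_t)=\sigma_\infty\operatorname{sgn}P+o(1)$, since $A\to\infty$. The law of $P$ is fixed and has no atom at $0$. Therefore

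$$\lim_{\varepsilon\to0}\ \limsup_{\lambda\to\infty}\Big|\mathbb E\int\sigma(z_t)\cos\Theta\,d\nu-\sigma_\infty c_*\Big|=0,\tag{16}$$

where $c_*$ is the mean of $\operatorname{sgn}(P)\cos(\alpha^1+\alpha^2-\alpha^3)$ over the torus.

We check that $c_*<0$. Write $c_i=\cos\alpha^i$. By the symmetries $\alpha^i\mapsto-\alpha^i$, the number $c_*$ is the mean of $c_1c_2c_3\operatorname{sgn}(c_1+c_2+c_3)$. Condition on the $|c_i|$ and average over the three signs.

- If one $|c_i|$ exceeds the sum of the other two, the average is $0$.
- If the strict triangle inequalities hold, the sum has the sign of the majority, and the average is $(\frac14-\frac34)|c_1c_2c_3|$.

The second case has positive probability, so $c_*<0$.

The random variable $\int\sigma(z_t)\cos\Theta\,d\nu$ is bounded by $\|\sigma\|_\infty$. By (15) and (16), there is thus $c_0>0$, depending only on $\sigma$, such that for all small $\varepsilon$ and all sufficiently large $\lambda$,

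$$\mathbb P(-I\ge c_0TV)\ge c_0.\tag{17}$$

**Fifth step: the new wave survives up to time $T^*$.** Fix $\varepsilon$ so small that (17) holds and $C_n\varepsilon\|\sigma\|_\infty\le c_0/4$. By (11) and (17), for large $\lambda$ some realization satisfies both

$$\|(z_0,z_1)\|_{\mathcal H^s}\le\min(R,1)\qquad\text{and}\qquad-I\ge c_0TV.$$

For this realization, set

$$J(t)=\int_{\mathbb R^n}(z_t\phi_t+\nabla z\cdot\nabla\phi)\,dx.$$

Since $\sigma$ is odd, the extension of $z$ solves the equation on $\mathbb R^n$, and $J'=-\int_{\mathbb R^n}\sigma(z_t)\phi_t\,dx$. By Proposition 1(c) and (d), and since $T\to\infty$,

$$J(T^*)\ge-CV+c_0TV-\tfrac{c_0}4TV\ge\tfrac{c_0}2TV.$$

On the other hand, (d) gives $J(T^*)\le CV\lambda^{(n+1)/4}\|(z,z_t)(T^*)\|_{H_2}$. As the energy is nonincreasing,

$$\|(z,z_t)(t)\|_{H_2}\ge\lambda^{-(n+1)/4},\qquad0\le t\le T^*.$$

Finally, $T^*\ge c(\log\lambda)^{(n+1)/2}$ with $c=c(n,s,\sigma)>0$. Given a large $t_*$, we choose $\lambda$ so that $c(\log\lambda)^{(n+1)/2}=t_*$, and Theorem 1 follows. ∎

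### 3.2 Proof of Theorem 2

We use the classical fixed-time estimate for the wave propagator (Peral, 1980; Miyachi, 1980) in its dyadic form. For $\psi\in C_c^\infty((0,\infty))$, the kernel of $e^{\mathrm it|\nabla|}\psi(|\nabla|/\lambda)$ has $L^1(\mathbb R^n)$ norm at most $C\langle\lambda t\rangle^{(n-1)/2}$.

**Proof.** Let $z$ solve the linear equation $z_{tt}=\Delta z-C_1z_t$ with the given data. Consider a dyadic block of large frequency $\lambda$. The corresponding block of $z_t$ is obtained from those of $\nabla z_0$ and $z_1$ by multipliers of the form

$$e^{-C_1t/2}e^{\pm\mathrm it|\xi|}a_\pm(t,\xi).$$

Since $(|\xi|^2-C_1^2/4)^{1/2}-|\xi|$ is a symbol of order $-1$, the $a_\pm$ are symbols of order $0$ whose seminorms grow polynomially in $t$. The block is therefore bounded in $L^\infty$ by $C\lambda^{(n-1)/2-s}\|(z_0,z_1)\|_{\mathcal H^s}$, uniformly in $t\ge0$.

These bounds are summable, and the finitely many low modes are controlled by the energy. Hence $\|z_t(t)\|_{L^\infty}\le CR$ for all $t\ge0$. For small $R$, the velocity stays in the interval where $\sigma$ is linear, so $z$ is the solution of (1). The exponential stability of the linear equation gives the result. ∎

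## 4. Conclusion

On a cube of dimension $n\ge2$, a uniform bound on the initial velocity and gradient does not give a uniform exponential decay rate under a saturating damping, however small the bound is. For the classical saturation, the Hölder exponent at which such a rate appears near the origin lies in $[(n-1)/4,(n-1)/2]$. Both endpoints vanish for $n=1$, in agreement with the one-dimensional theorem.

We have not determined this exponent, and we do not claim that the power $2/(n+1)$ is optimal. It also remains to decide whether a single trajectory with Hölder data can decay more slowly than every exponential, and to treat other domains.

## Appendix A. A free wave whose $L^1$ norm drops

This appendix proves Proposition 1.

**A family of lines.** Put $M=\varepsilon m^{(n-1)/2}$ and $\tau_k=1+M(k/m)^n$ for $0\le k\le m$. Let $a=(a_1,\dots,a_m)$, with each $a_k\in\{0,1\}^{n-1}$. There are $\mathcal N=2^{m(n-1)}$ such indices, and $V=\mathcal N\ell\delta^{n-1}$. Define

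$$y_a(\tau)=\sum_{k=1}^m2^k(1-\tau/\tau_k)\,a_k\in\mathbb R^{n-1}.$$

For $0\le\tau\le\frac12$, the factors $1-\tau/\tau_k$ lie in $[\frac12,1]$ and are nondecreasing in $k$. By considering the last digit at which two indices differ, we see that the points $y_a(\tau)$ are $1$-separated in the maximum norm.

Now let $\tau\in[\tau_{k-1},\tau_k]$. For $1\le i\le k$, we have $\tau_k/\tau_i\le(k/i)^n$ and $k/i\le1+k-i$. Also $1-\tau_{k-1}/\tau_k\le n/k$. These inequalities give

$$|1-\tau/\tau_i|\le\frac nk(1+k-i)^{n+1},\qquad\text{so}\qquad\sum_{i\le k}2^i|1-\tau/\tau_i|\le C\frac{2^k}k.$$

Group the indices according to $a_{k+1},\dots,a_m$. There are $2^{(m-k)(n-1)}$ groups, so the $2^k/k$-neighborhood $O_\tau$ of the points $y_a(\tau)$ satisfies

$$|O_\tau|\le C\mathcal Nk^{1-n}.\tag{18}$$

**The profile.** Set

$$c_a=\delta\dot y_a/T,\qquad\xi_a=\lambda\big(1,\ c_a(1-|c_a|^2)^{-1/2}\big).$$

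Then $|c_a|\le C\mu^2\lambda^{-1/2}$ and $\xi_a'/|\xi_a|=c_a$. With $\mathbf G(y)=\prod_{i=1}^{n-1}G(y_i)$ and signs to be chosen, define

$$\Psi(t,x')=\sum_a\pm\,e^{\mathrm i(x'\cdot\xi_a'-t(|\xi_a|-\lambda))}\,\mathbf G\big(x'/\delta-y_a(t/T)\big).$$

Clearly $\ell\|\Psi(t)\|_{L^1}\le V$. For $0\le t\le T/2$, each term has at least $3/4$ of its mass in its own cube of side $\delta$, and these cubes are disjoint. Hence

$$\ell\|\Psi(t)\|_{L^1}\ge V/2,\qquad0\le t\le T/2.\tag{19}$$

Choose the signs independently and uniformly, and let $\tau=t/T\in[\tau_{k-1},\tau_k]$. On $\delta O_\tau$, use (18), the Cauchy–Schwarz inequality and $\mathbb E\|\Psi(t)\|_{L^2}^2\le C\mathcal N\delta^{n-1}$. Outside this set, use the decay of $\mathbf G$. We obtain

$$\ell\,\mathbb E\|\Psi(t)\|_{L^1}\le CVk^{-(n-1)/2}.$$

Moreover,

$$\sum_{k=1}^m(\tau_k-\tau_{k-1})k^{-(n-1)/2}\le CMm^{-(n-1)/2}=C\varepsilon.$$

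We can therefore fix the signs so that, with $C$ independent of $\varepsilon$,

$$\ell\int_T^{T^*}\|\Psi(t)\|_{L^1}dt\le C\varepsilon TV.\tag{20}$$

Let $\Psi_j=\Psi(Y_j)$. We have $|\Psi|\le C\mathcal N$ and $|\nabla_Y\Psi|\le C\mu^{n+1}\lambda^{1/2}$. For $0\le t\le T$, we also have $|y_a(t/T)|\le C\mu$, while $\rho/\delta=\mu^2$. Hence $\ell\int_{|x'|\ge\rho/2}|\Psi|\,dx'=o(V)$. At every time covered by the cells $Q_j$, $j\in\mathcal J$, it follows that

$$\ell\|\Psi(t)-\Psi_h(t)\|_{L^1}\le C\ell\rho^{n-1}h\mu^{n+1}\lambda^{1/2}+o(V)=o(V).\tag{21}$$

The remaining times in $[0,T]$ form a set of measure at most $2$, on which $\Psi_h=0$. With (19), this proves (a).

**The exact wave.** Set

$$\Phi(t)=e^{-\mathrm it|\nabla|}\big(e^{\mathrm i\lambda x_1}G(x_1/\ell)\Psi(0,x')\big),\qquad\phi=\operatorname{Re}(\mathrm i|\nabla|^{-1}\Phi).$$

Then $\phi_t=\operatorname{Re}\Phi$. The term of index $a$ has frequencies $\xi=\xi_a+(\zeta_1/\ell,\zeta'/\delta)$, with $|\zeta|\le C$. There $\xi_1\asymp\lambda$ and $|\xi'|\le C\mu^2\lambda^{1/2}$.

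Consider $|\xi|-\xi_1=|\xi'|^2/(|\xi|+\xi_1)$ as a function of $\zeta$. Its derivatives involving $\zeta_1$ are $O(\mu^{4-k_0})$. Its derivatives of order at least two in $\zeta'$ are $O(\lambda^{-1}\delta^{-2})=O(\mu^{-2})$. Thus

$$|\xi|=|\xi_a|+\zeta_1/\ell+c_a\cdot\zeta'/\delta+O(\mu^{-2}),$$

with the same bound for every $\zeta$-derivative of the remainder. Since $T^*\le\mu$, for $0\le t\le T^*$ the term of index $a$ in $\Phi$ equals

$$\pm\,e^{\mathrm i(x\cdot\xi_a-t|\xi_a|)}\big(G\otimes\mathbf G+\mu^{-1}S_{a,t}\big)\big(q/\ell,\ x'/\delta-y_a(t/T)\big),$$

where $S_{a,t}$ stays in a bounded subset of the Schwartz space. Summing over $a$ gives

$$\|\phi_t-G(q/\ell)\operatorname{Re}(e^{\mathrm i\lambda q}\Psi)\|_{L^1(\mathbb R^n)}\le C\mu^{-1}V.$$

Together with (21) and (20), this proves (b) and (c).

Finally, $\xi/|\xi|$ has bounded $\zeta$-derivatives. So $\nabla_{t,x}\phi$ is also the real part of a sum of $\mathcal N$ modulated, uniformly Schwartz profiles at the same scales. Each has $L^1$ norm at most $C\ell\delta^{n-1}$, and the sum of its $L^2$ norms over the unit cubes is at most $C(\ell\delta^{n-1})^{1/2}$. Since $\ell\delta^{n-1}\ge\lambda^{-(n+1)/2}$, (d) follows. ∎

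## Appendix B. Estimates for the packets

This appendix proves Proposition 2. We drop the index $b$, and write $W$, $\theta$ and $\omega$ for $W^i$, $\theta^i$ and $\omega^i$.

Let $\Pi\xi=(\xi_1-|\xi|,\xi')$, so that $x\cdot\xi-t|\xi|=q\xi_1+Y\cdot\Pi\xi$. The map $\Pi$ is homogeneous of degree one and has Jacobian $1-\xi_1/|\xi|$. It is therefore a diffeomorphism on a conic neighborhood of $\xi^i$, uniformly in $b$. Define

$$W(X)=\int e^{\mathrm i(x\cdot\xi-t|\xi|)}\hat\chi(\zeta)\,d\zeta,\qquad\xi=\Pi^{-1}(\lambda\Pi\xi^i+\zeta/h).$$

By homogeneity, the function $\beta(\zeta)=h(\xi-\lambda\xi^i)=\Pi^{-1}(\Lambda\Pi\xi^i+\zeta)-\Lambda\xi^i$ is bounded with all its derivatives on the support of $\hat\chi$. Since

$$W=e^{\mathrm i\lambda\theta}\int e^{\mathrm i\zeta\cdot Y/h}e^{\mathrm i\beta_1(\zeta)q/h}\hat\chi(\zeta)\,d\zeta,$$

integration by parts gives (4).

After a change of variables,

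$$W(hX)=\int e^{\mathrm i(x\cdot\xi-t|\xi|)}g(\xi)\,d\xi,$$

where $g$ is supported in $|\xi-\Lambda\xi^i|\le C$ and is bounded with all its derivatives. Plancherel's theorem gives the $L^2$ bound. We prove (5) in these rescaled variables, in which $w=1+|t|/\Lambda$.

On the support of $g$, the function $|\xi|-\omega\cdot\xi$ and all its derivatives are $O(1/\Lambda)$. Suppose that $|t|\le\Lambda$, or that $|x-t\omega|\ge C'|t|/\Lambda$ with $C'$ large. Integration by parts then gives

$$|W(hX)|\le C_N\langle x-t\omega\rangle^{-N}.$$

This implies (5), since $w\le C\langle x-t\omega\rangle$ and $\big||x|-|t|\big|\le|x-t\omega|$.

In the remaining case, $\vartheta=\operatorname{sgn}(t)x/|x|$ is within $C/\Lambda$ of $\omega$. The component $\xi_\perp$ of $\xi$ orthogonal to $\vartheta$ is thus bounded on the support of $g$. Use the coordinates

$$\varrho=|\xi|,\qquad u=\Big(\frac\Lambda{|\xi|+\xi\cdot\vartheta}\Big)^{1/2}\xi_\perp\in\vartheta^\perp.$$

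This change of variables and its inverse have bounded derivatives there. The phase becomes exactly

$$\operatorname{sgn}(t)\Big((|x|-|t|)\varrho-\frac{|x|}\Lambda|u|^2\Big).$$

Integration by parts in $\varrho$, followed by the stationary phase bound for the quadratic phase in $u$, gives

$$|W(hX)|\le C_N\langle|x|-|t|\rangle^{-N}(|x|/\Lambda)^{-(n-1)/2}.$$

Here $|x|/\Lambda\asymp w$ and $|x-t\omega|\le Cw$, so this is (5). ∎
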